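# The Minimax Rate of Off-Policy Evaluation with Unknown Jumps in a Continuous Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the value of a deterministic policy can be estimated when the mean outcome is a step function of a continuous treatment with $K$ unknown pieces. The existing guarantee, for deep jump learning, is an upper bound at one fixed distribution. We determine the minimax risk up to constants. With no smoothness in the features, it is $n^{-1/2}$ for $K=1$, $\sqrt{\log\log n/n}$ for $K=2$, $K\sqrt{\log(en/K^4)/n}$ for $3\le K\le n^{1/4}$, and $(K/n)^{1/3}$ for $n^{1/4}<K\le n$. We also find the rate for every Hölder exponent and feature dimension, where a further regime appears. Finally, we give one estimator that needs neither $K$ nor any smoothness. It is root-$n$ consistent at each fixed distribution, and it improves the guarantee of deep jump learning for Lipschitz outcomes as well.

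## 1 Introduction

Doses and prices are chosen from a continuum, and a new rule for choosing them must often be assessed from data collected under an old one. This is the problem of off-policy evaluation (OPE) with continuous treatments. Kernel estimators (Kallus and Zhou, 2018; Su et al., 2020) are designed for outcomes that vary smoothly with the treatment. Demand, however, can jump when a price crosses a threshold (den Boer and Keskin, 2020).

Cai et al. (2021) therefore modelled the mean outcome as a step function of the treatment and proposed deep jump learning (DJL). Cai et al. (2023) extended the approach to policy learning. With $n$ observations, $p$ features, a known behavior policy and $\beta$-Hölder dependence on the features, Theorem 1 of Cai et al. (2021) bounds the error of DJL by
$$O_p\{n^{-2\beta/(2\beta+p)}\log^8n+n^{-1/2}\}.\tag{1}$$
This leaves two gaps. **First, (1) concerns a fixed distribution with a fixed number of jumps, and it has no accompanying lower bound.** It does not cover jumps that are small, close together or numerous relative to $n$. Its authors name lower bounds for value estimation as an open problem. **Second, (1) deteriorates with the dimension.** It gives the parametric rate only if $2\beta>p$.

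We close both gaps. On the theoretical side, **we determine the minimax risk, including its logarithmic factors, as a function of $n$, $\beta$, $p$ and the number of pieces** (Theorem 1). No condition is placed on the size or spacing of the jumps. To our knowledge, this is the first minimax result for the model. It shows that smoothness in the features does not affect the rate when there are few jumps, but changes its exponent when there are many. On the methodological side, we select the discretization by testing low-dimensional moments instead of fitting the outcome regression. This also yields a single estimator that **removes the first term of (1) without any smoothness assumption** and covers Lipschitz outcomes (Theorems 2 and 3).

## 2 Preliminaries

### 2.1 Problem Formulation

We observe independent copies $O_1,\dots,O_n$ of $O=(X,A,Y)\in[0,1]^p\times[0,1]\times[-1,1]$, consisting of features, treatment and outcome. As in the theory of Cai et al. (2021), the conditional density $b(a|x)$ of $A$ is known and satisfies $0<b_0\le b\le b_1$. Let $Q(x,a)=E(Y|X=x,A=a)\in[-1,1]$. For a measurable policy $\pi:[0,1]^p\to[0,1]$, put $T=\pi(X)$. The target is
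$$V=E\,Q(X,T),$$
which is the mean outcome under $\pi$ given consistency and no unmeasured confounding. The law of $X$ is unknown.

Intervals in a partition of $[0,1]$ have the form $[u,v)$ or $[u,1]$. We write $|I|$ for length, $|\mathcal D|$ for the number of intervals in a partition $\mathcal D$, and $\mathcal U_m$ for the partition into $m$ equal cells. Let
$$P(S)=\Pr(X\in S),\qquad S_I=\{x:\pi(x)\in I\},\qquad \nu(I)=P(S_I),$$
$$\omega_I=1+\nu(I)/|I|,\qquad \omega(\mathcal D)=\sum_{I\in\mathcal D}\omega_I .$$
A hat on any of these quantities denotes its empirical version in the sample being used.

### 2.2 Doubly Robust Estimation on a Partition

Fix a reference density $w$, either $w=b$ or $w\equiv1$. For an interval $J$ and a set $S$ of features, define
$$k_J(a|x)=\frac{1_J(a)w(a|x)}{\int_Jw(u|x)du},\qquad q_J(x)=\int k_J(a|x)Q(x,a)da,\qquad \mu(S,J)=E\{1_S(X)q_J(X)\}.$$
The sample mean $\hat\mu(S,J)$ of $1_S(X)k_J(A|X)Y/b(A|X)$ is unbiased for $\mu(S,J)$.

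Given a partition $\mathcal D$ and a function $\hat Q$ with values in $[-1,1]$, let $I\in\mathcal D$ be the interval containing $T$. The doubly robust score (Dudík et al., 2011) is
$$\psi_{\mathcal D}(O;\hat Q)=\int k_I(a|X)\hat Q(X,a)da+\frac{k_I(A|X)}{b(A|X)}\{Y-\hat Q(X,A)\}.$$
For any fixed $\hat Q$, its mean is $V_{\mathcal D}=\sum_{I\in\mathcal D}\mu(S_I,I)$. We call the sample mean of $\psi_{\mathcal D}(\cdot;0)$ the *weighting estimator on* $\mathcal D$.

### 2.3 Change Point Detection and Sparse Functionals

Optimal rates for irregular functionals of a regression function are known over convex classes, such as reproducing kernel balls (Mou et al., 2023) and Hölder balls (Chen and Gao, 2025). Step functions with unknown jumps form a nonconvex class. In Gaussian models, Cai and Low (2004) treat linear functionals over unions of convex sets. Collier et al. (2017) show that the sum of a $k$-sparse mean vector in $\mathbb R^d$ can be estimated at the optimal rate $\sigma k\sqrt{\log(1+d/k^2)}$, where $\sigma$ is the noise level.

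Our lower bound for $K\ge3$ embeds the sparse mixture argument of those two papers. The upper bound needs a different construction, because our pieces have unknown positions and widths, and each carries an unknown function of $x$. Our lower bound for $K=2$ uses geometrically spaced alternatives, as Gao et al. (2020) do for denoising a two-piece signal.

Several other tools are borrowed. We minimize complexity under multi-scale constraints, following Frick et al. (2014). We detect changes by marking observations with indicators of feature sets, as in Mohr and Selk (2020). Our bias correction is in the spirit of Robins et al. (2008), and our final adaptation step follows Lepski (1990). Two dyadic constructions are versions of the Calderón–Zygmund and Whitney decompositions (Stein, 1970).

## 3 Minimax Jump Learning

### 3.1 Toy Example

Let $p=1$ and $\pi(x)=x$, and let $X$ and $A$ be independent and uniform. Take $Q(x,a)=\epsilon1_U(x)1_U(a)$ for an unknown cell $U\in\mathcal U_d$. This function has at most three pieces, and its value is $\epsilon/d$. About $n/d^2$ observations fall in $U\times U$, so the contribution of each diagonal square is measured with standard error about $n^{-1/2}$. With $d$ candidate squares, a contribution of order $\sqrt{\log d/n}$ is lost in the noise.

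The example suggests that a uniformly accurate method cannot rely on finding every jump. It must ensure that the jumps it misses have little effect on the value.

### 3.2 The Main Idea

We use the two models of Cai et al. (2021).

**Model 1: Piecewise function.** For some partition $\mathcal D_0$, $Q(x,a)=\sum_{I\in\mathcal D_0}q_I(x)1_I(a)$. The interior endpoints of $\mathcal D_0$ are the *change points*.

**Model 2: Continuous function.** For some $L>0$, $|Q(x,a)-Q(x,a')|\le L|a-a'|$ for all $x,a,a'$.

Under Model 1, suppose the change points cut an interval $I$ into subintervals $J$. The bias from treating $I$ as one piece is exactly
$$\sum_J\{\mu(S_J,I)-\mu(S_J,J)\}.$$
When $\nu(J)=O(|J|)$, each term can be estimated with variance $O(1/n)$, whatever the dimension or smoothness. We therefore seek a partition on which these contrasts are small and whose variance proxy $\omega(\mathcal D)$ is small. Smoothness is used only to reduce the bias remaining inside the finest cells.

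### 3.3 The Complete Algorithms

Given a partition into cells, a *run* is a union of consecutive cells. We use three procedures. Below, $c_1,c_2,u_0$ are sufficiently large constants.

**Procedure A: multi-scale screening.** Let $m_0$ be the power of two in $[n,2n)$, and call the runs of $\mathcal U_{m_0}$ *grid intervals*. Let $\mathcal S$ consist of the sets $S_J$ for all grid intervals $J$, together with the dyadic cubes of volume at least $1/n$. Put
$$\rho(S,J)=\sqrt{\frac{P(S)\log n}{n|J|}}+\frac{\log n}{n|J|},$$
and define $\hat\rho$ with $\hat P$ in place of $P$. Accept a grid interval $I$ if
$$|\hat\mu(S,J)-\hat\mu(S,J')|\le c_1\{\hat\rho(S,J)+\hat\rho(S,J')\}$$
for all $S\in\mathcal S$ and all grid intervals $J,J'\subseteq I$. Single cells are always accepted. Return a partition $\hat{\mathcal D}$ into accepted intervals that minimizes $\hat\omega(\cdot)$.

**Procedure B: blockwise selection.** The inputs are a partition $\mathcal G$ into cells, a partition $\mathcal B$ into blocks of at most $M$ cells each, and $\lambda>0$. Use one half of the available sample to compute, for each run $I$ inside a block,
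$$u(I)=\max_{\text{runs }J\subseteq I}\frac{|\hat\mu(S_J,I)-\hat\mu(S_J,J)|}{\lambda\hat\omega_J},\qquad \mathrm{cost}(I)=\hat\omega_I+M\{u(I)-4u_0\}_+ .$$
Partition each block into runs of least total cost. Return the weighting estimator on the resulting partition, computed from the other half.

**Procedure C: feature correction.** The inputs are powers of two $m$ and $D$, and the constants $\beta$ and $\kappa$ of Section 4. If $\beta=0$, return $\hat\Delta=0$.

Otherwise, cut $[0,1]^p$ into $N=\lceil D^{1/p}\rceil^p$ equal cubes. Let $H$ be the orthogonal projection of $\mathbb R^n$ onto the vectors $(\phi(X_i))_{i\le n}$, where $\phi$ is a polynomial of degree less than $\beta$ on each cube. Let $U_j\in\mathcal U_m$ be the cell containing $T_j$. Let $F_j$ be the largest dyadic interval such that
$$T_j\in F_j\subseteq U_j\qquad\text{and}\qquad \hat\nu(F_j)>4\kappa|F_j|.$$
It exists because every interval containing $T_j$ has empirical mass at least $1/n$. Return
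$$\hat\Delta=\frac1n\sum_{i,j=1}^n\frac{H_{ji}\,g_j(A_i)Y_i}{b(A_i|X_i)},\qquad g_j=\frac{1_{F_j}}{|F_j|}-\frac{1_{U_j}}{|U_j|}.$$

**The minimax estimator** uses $w\equiv1$. For $K=2$, Procedure A supplies a small grid for Procedure B. For moderate $K$, we add the outputs of Procedures B and C. For large $K$, we add the output of Procedure C to a weighting estimator. Appendix A.5 gives all inputs explicitly.

**The adaptive estimator** $\hat V_{\rm ad}$ uses $w=b$ and $h=(\log n/n)^{1/3}$.

*Step 1: data splitting.* Divide the sample into a training half and an evaluation half.

*Step 2: discretization.* On the training half, compute $\hat{\mathcal D}$ by Procedure A and fit any regression estimator $\hat Q$ with values in $[-1,1]$. Form $\tilde{\mathcal D}$ by cutting each interval of $\hat{\mathcal D}$ longer than $3h$ into grid intervals with lengths in $[h,3h]$.

*Step 3: cross-fitting.* Let $\hat V_1$ and $\hat V_2$ be the means of $\psi_{\hat{\mathcal D}}(\cdot;\hat Q)$ and $\psi_{\tilde{\mathcal D}}(\cdot;\hat Q)$ over the evaluation half. Project $\hat V_1$ onto $[\hat V_2-c_2h,\hat V_2+c_2h]$. Exchange the halves and average the two results.

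All final estimates are truncated to $[-2,2]$. The objectives in Procedures A and B are additive over intervals, so dynamic programming minimizes them in polynomial time.

## 4 Theory

For $\beta>0$, let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The class $\Phi(\beta,c_0)$ contains the functions whose derivatives of order at most $\lfloor\beta\rfloor$ are bounded by $c_0$, and whose derivatives of order $\lfloor\beta\rfloor$ are $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $c_0$. Fix $\kappa\ge2$, $\beta\ge0$, $c_0>0$ and $c_X\ge1$.

**(A1)** For each change point $\tau$ and each $\epsilon>0$, $\Pr(|T-\tau|\le\epsilon)\le\kappa\epsilon$.

**(A2)** If $\beta>0$, then $q_I\in\Phi(\beta,c_0)$ for all $I\in\mathcal D_0$. If $\beta>1$, then also $X$ has a density between $1/c_X$ and $c_X$.

Condition (A1) is the policy condition under which (1) was proved. It allows $T$ to have atoms away from the change points. Condition (A2) is empty when $\beta=0$.

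### 4.1 Properties under Model 1

Let $\mathcal P_K(\pi)$ be the set of laws with behavior policy $b$ that satisfy Model 1 with $|\mathcal D_0|\le K$, (A1) and (A2). Define
$$R_n(K,\pi)=\inf_{\hat V}\sup_{\mathcal P_K(\pi)}E|\hat V-V| .$$
Put $s=\beta/p$ and
$$K_1=n^{1/(4+4s)},\qquad K_2=n^{1/(1+2s)},\qquad K_3=n^{(1+s)/(1+2s)}.$$
Let $\pi^*$ be the policy that interleaves the binary digits of the $p$ coordinates of $x$. For $p=1$, this is $\pi^*(x)=x$.

**Theorem 1.** *Let*
$$r_n(K)=\begin{cases}n^{-1/2},&K=1,\\[2pt] \sqrt{\log\log n/n},&K=2,\\[2pt] K\sqrt{\log(eK_1/K)/n},&3\le K\le K_1,\\[2pt] (K/n^{1+s})^{1/(3+2s)},&K_1<K\le K_2,\\[2pt] n^{-s/(1+2s)},&K_2<K\le K_3.\end{cases}$$
*There are positive constants $c,C,n_0$, depending only on $(\beta,p,c_0,c_X,\kappa,b_0,b_1)$, such that for all $n\ge n_0$ and $1\le K\le K_3$,*
$$c\,r_n(K)\le R_n(K,\pi^*)\le\sup_\pi R_n(K,\pi)\le C\,r_n(K).$$

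The range $K\le K_3$ always contains $K\le\sqrt n$. For $\beta=0$ it is $K\le n$, beyond which consistency is impossible.

For fixed $K$, the rate does not depend on $\beta$ or $p$. The first term of (1) therefore does not reflect the difficulty of the problem. On the other hand, the second term of (1) cannot hold uniformly once a single jump is allowed. Nor can a 95% confidence interval of length $O_p(n^{-1/2})$ be uniformly valid (Appendix A.5, Part 2).

The lower bound is not peculiar to $\pi^*$. For $\pi(x)=x_1$, the same proof gives it with $s$ replaced by $\beta$. This linear policy is thus least favorable when $\beta=0$, and also when $K\le n^\eta$ for a fixed $\eta<1/(4+4\beta)$.

The estimator in Theorem 1 uses $K$ and $\beta$. The adaptive estimator uses neither.

**Theorem 2.** *Suppose Model 1 and (A1) hold. No smoothness is assumed.*

*(i) $E|\hat V_{\rm ad}-V|\le C|\mathcal D_0|\sqrt{\log n/n}$ for $n\ge n_0$, where $C$ and $n_0$ depend only on $(\kappa,b_0,b_1)$.*

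*(ii) At each fixed distribution, $\hat V_{\rm ad}=V+O_p(n^{-1/2})$. If also $\|\hat Q-Q\|_{L_2}\to0$ in probability, with the norm taken under the law of $(X,A)$, then*
$$\hat V_{\rm ad}=\frac1n\sum_{i=1}^n\psi_{\mathcal D_0}(O_i;Q)+o_p(n^{-1/2}).$$

By Theorem 1, part (i) is minimax optimal for every $\beta$, simultaneously over $3\le K\le K_1^{1-\eta}$ for any fixed $\eta>0$.

By part (ii), $\hat V_{\rm ad}$ has the same normal limit as the oracle doubly robust estimator that knows $\mathcal D_0$ and $Q$. The condition on $\hat Q$ can always be met. Local averaging over cubes of side $a_n$, with $a_n\to0$ and $na_n^{p+1}\to\infty$, is $L_2$-consistent for every distribution with bounded $Y$ (Györfi et al., 2002, Theorem 4.2).

### 4.2 Properties under Model 2

**Theorem 3.** *Under Model 2, for every policy and all large $n$,*
$$E|\hat V_{\rm ad}-V|\le C(\log n/n)^{1/3},$$
*where $C$ depends only on $(L,b_0,b_1)$. Conversely, fix a policy and a law of $X$. Suppose an estimator has risk $O(n^{-1/3-\eta})$, for some $\eta>0$, when $Y$ is an independent fair sign. Then its maximal risk over Model 2 is at least $c(\log n/n)^{1/3}$ for some $c>0$ and all large $n$.*

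Thus no estimator satisfying Theorem 2(i) can have a better worst-case rate under Model 2. The logarithm is the usual price of adaptation (Lepski, 1990; Brown and Low, 1996).

### 4.3 Comparison with Deep Jump Learning and Kernel-Based Methods

| Setting | Cai et al. (2021) | This paper |
|---|---|---|
| Model 1, worst case over $K$ pieces | not treated | $r_n(K)$, with a matching lower bound |
| Model 1, fixed distribution | $n^{-2\beta/(2\beta+p)}\log^8n+n^{-1/2}$ | $n^{-1/2}$, without smoothness |
| Model 2 | $n^{-1/5}+n^{-2\beta/(6\beta+3p)}\log^3n$ | $(\log n/n)^{1/3}$, without smoothness in $x$ |

A kernel estimator tuned for Model 2 attains $n^{-1/3}$, so the point of Theorem 3 is that the same estimator also satisfies Theorem 2. Cai et al. (2021) give a one-jump example in which kernel estimators cannot beat $n^{-1/3}$ at any bandwidth.

## 5 Discussion

We have determined the worst-case cost of not knowing the jumps. Our results assume a known behavior policy, and the lower bounds concern least favorable policies. Other policies may be easier to evaluate. We have not determined the rate for $K>K_3$ when $\beta>0$, or whether the density condition in (A2) can be removed for all $K$. The exact price of adapting to large $K$ is also open. Our constants are not optimized, and we report no numerical study.

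## A Technical Proof

We take $n$ large and even, discarding one observation if necessary. The constants $c,C$ may change between occurrences. Truncation never increases the error, and it ensures that an event of probability $O(1/n)$ adds only $O(1/n)$ to the risk. Put $\bar b=b_1/b_0$. We use three elementary facts.

**(F1)** We have $k_J/b\le1/(b_0|J|)$ and $E\{k_J(A|X)/b(A|X)\mid X\}=1$. So the summand of $\hat\mu(S,J)$ is bounded by $1/(b_0|J|)$ and has second moment at most $P(S)/(b_0|J|)$. Likewise $E\psi_{\mathcal D}^2\le C\omega(\mathcal D)$. Both $\omega(\mathcal D)$ and $\hat\omega(\mathcal D)$ are at most $2/\min_{I\in\mathcal D}|I|$.

**(F2)** Suppose $|q|\le1$ and $Q(\cdot,a)=q$ for all $a\in J$ outside a set of length $t$. Then $|q_J-q|\le2\bar bt/|J|$, because $k_J\le\bar b/|J|$.

**(F3)** Assume Model 1 and (A1). Consider a partition whose adjacent cells differ in length by a factor of at most two. Call a cell *marked* if it contains a change point. A run $I$ with $k_I\ge1$ marked cells splits into at most $3k_I$ *parts*: its marked cells and its maximal unmarked runs. On an unmarked run, $Q$ does not depend on $a$. Every point of a part $J$ is within $3|J|$ of one and the same change point, so $\nu(J)\le3\kappa|J|$.

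The theorems rest on four lemmas. Under Model 1, let $\mathcal D^*$ be the partition obtained by rounding each change point to a nearest multiple of $1/m_0$.

**Lemma 1.** *Run Procedure A on $n/2$ observations. There is an event $\mathcal E$ of probability at least $1-Cn^{-2}$ on which the following hold for all $S\in\mathcal S$ and all grid intervals $I,J,J'$.*

*(a) $\hat P(S)\le2P(S)+C\log n/n$ and $P(S)\le2\hat P(S)+C\log n/n$. Hence $\omega_I$ and $\hat\omega_I$ are within a factor $C\log n$ of each other.*

*(b) If $J$ and $J'$ lie in one interval of $\hat{\mathcal D}$, then $|\mu(S,J)-\mu(S,J')|\le C\{\rho(S,J)+\rho(S,J')\}$.*

*(c) The interval $I$ is accepted if there are numbers $z_S$ with $|\mu(S,J)-z_S|\le2\bar b\rho(S,J)$ for all $S$ and all $J\subseteq I$.*

*(d) Under Model 1 and (A1), $\hat\omega(\hat{\mathcal D})\le\hat\omega(\mathcal D^*)$ and $\omega(\mathcal D^*)\le(1+2\kappa)|\mathcal D_0|$.*

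**Lemma 2.** *Assume Model 1 with $|\mathcal D_0|\le K$ and (A1). Let $\lambda=\sqrt{\ell/n}$ with $\ell\ge1$. Suppose that adjacent cells of $\mathcal G$ differ in length by a factor of at most two. Suppose also that, for some constant $c_3$, every cell has length at least $\lambda/c_3$ and $\log M\le c_3\ell$. Then the truncated output $\hat V_B$ of Procedure B, run on at least $n/2$ observations, satisfies*
$$E|\hat V_B-V_{\mathcal G}|\le C\Big\{K\lambda+\big(n\min_{B\in\mathcal B}|B|\big)^{-1/2}\Big\}.$$
*Here $u_0$ and $C$ may depend on $c_3$.*

**Lemma 3.** *Let $w\equiv1$ and $D\le2K_2$. For every law in $\mathcal P_K(\pi)$ there is an event $\mathcal H$ of probability at least $1-C/n$ such that*
$$E\big[|\hat\Delta-(V-V_{\mathcal U_m})|1_{\mathcal H}\big]\le C\big\{\sqrt{D/n}+D^{-s}\min(1,K/m)+K/n\big\}.$$

**Lemma 4.** *Fix $\pi$ and the law of $X$, and let $Y\in\{-1,1\}$. Consider a finitely supported prior on functions $0\le Q\le1$ that all have the same value $v>0$. For independent draws $Q,Q'$ from the prior, put*
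$$\chi=E_{Q,Q'}\exp\Big\{nb_1E_X\int Q(X,a)Q'(X,a)da\Big\}.$$
*Let $R_0$ be the risk of an estimator at $Q=0$, and let $R_1$ be its maximal risk over the support of the prior. Then*
$$1\le2R_1/v+\sqrt{2\chi R_0/v}.$$
*In particular, $\max(R_0,R_1)\ge v/(8\chi)$.*

### A.1 Proof of Lemma 1

There are $O(n^4)$ pairs $(S,J)$. By (F1), Bernstein's inequality and a union bound, with probability at least $1-Cn^{-2}$ all of them satisfy
$$|\hat\mu(S,J)-\mu(S,J)|\le C\rho(S,J),\qquad |\hat P(S)-P(S)|\le C\big\{\sqrt{P(S)\log n/n}+\log n/n\big\}.$$
This gives (a), since $|I|>1/(2n)$. Since $|J|\le1$, it also gives $c\rho\le\hat\rho\le C\rho$. Parts (b) and (c) now follow from the triangle inequality, with $c_1$ large in terms of $b_0$ and $b_1$.

For (d), let $I\in\mathcal D^*$. Any change point inside $I$ is within $1/(2m_0)$ of an endpoint of $I$. So $Q$ does not depend on $a\in I$ outside a set of length $1/m_0\le1/n$. By (F2) and (c), $I$ is accepted. Hence $\hat\omega(\hat{\mathcal D})\le\hat\omega(\mathcal D^*)$. Either $I=[0,1]$ or an endpoint of $I$ is within $1/(2m_0)$ of a change point. In both cases $\nu(I)\le2\kappa|I|$. ∎

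### A.2 Proof of Lemma 2

*Part 1: concentration.* Let $\Omega$ be the event that $\omega_J/2\le\hat\omega_J\le2\omega_J$ for all runs $J$. Bernstein's inequality gives
$$\Pr\big[|\hat\nu(J)-\nu(J)|>\{|J|+\nu(J)\}/2\big]\le2e^{-cn|J|}\le2e^{-c\sqrt n}.$$
There are $O(n)$ runs, so $\Pr(\Omega^c)\le C/n$.

For a block $B$, define
$$W_B=\max_{\text{runs }J\subseteq I\subseteq B}\frac{|\hat\mu(S_J,I)-\mu(S_J,I)|}{\lambda\omega_J}.$$
By (F1), each summand is bounded by $C/\lambda$ and has variance at most $\omega_J/b_0$. Since $\omega_J\ge1$, Bernstein's inequality gives $\Pr(W_B>u)\le2M^4e^{-cu\ell}$ for $u\ge1$. As $\log M\le c_3\ell$ and $\ell\ge1$, a large constant $u_0$ ensures
$$E(W_B-u_0)_+\le M^{-2}.\tag{2}$$

*Part 2: the minimal cost.* Let $Z_B$ be the minimal cost in $B$, and let $k_B$ be its number of marked cells. Compare with the partition of $B$ into the parts of (F3), or with $\{B\}$ if $k_B=0$.

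A single cell has $u(I)=0$. An unmarked run has $\mu(S_J,I)=\mu(S_J,J)$ for all $J\subseteq I$, so $u(I)\le4W_B$ on $\Omega$. There are at most $M$ parts. Therefore, on $\Omega$,
$$Z_B\le C(\omega_B+k_B)+4M^2(W_B-u_0)_+ .$$
By (2),
$$E(Z_B1_\Omega)\le C(\omega_B+k_B).\tag{3}$$

*Part 3: variance.* Let $\mathcal D$ be the selected partition. On $\Omega$, $\omega(\mathcal D)\le2\sum_BZ_B$. By (3) and (F1),
$$E\{\omega(\mathcal D)1_\Omega\}\le C(1/\min_B|B|+K).$$
The second half of the sample is independent of $\mathcal D$ and $\Omega$. Hence
$$E(|\hat V_B-V_{\mathcal D}|1_\Omega)\le C\{(n\min_B|B|)^{-1/2}+\sqrt{K/n}\}.$$

*Part 4: bias.* An unmarked run $I\in\mathcal D$ contributes nothing to $V_{\mathcal D}-V_{\mathcal G}$. If $I$ has $k_I\ge1$ marked cells, it contributes
$$\sum_{\text{parts }J\text{ of }I}\{\mu(S_J,I)-\mu(S_J,J)\},$$
because $\mu(S_J,J)=\sum_{U\in\mathcal G,\,U\subseteq J}\mu(S_U,U)$ for each part $J$. On $\Omega$, each term is at most $2\lambda\omega_J\{u(I)+W_B\}$ in absolute value, and $\omega_J\le1+3\kappa$ by (F3).

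Since $k_I\le M$, we have $k_Iu(I)\le4u_0k_I+\mathrm{cost}(I)$. A block with $k_B\ge1$ thus contributes at most
$$C\lambda\{k_B(4u_0+W_B)+Z_B\}.$$
Such a block has $\omega_B\le1+\kappa$ by (A1). By (2) and (3), its expected contribution on $\Omega$ is at most $C\lambda k_B$. Summing over blocks gives $CK\lambda$. ∎

### A.3 Proof of Lemma 3

By (A1), the cell of $\mathcal U_m$ containing $T$ is marked with probability at most $\min(1,\kappa K/m)$. So $|V-V_{\mathcal U_m}|\le2\min(1,\kappa K/m)$, which settles $\beta=0$. Now let $\beta>0$.

*Part 1: the projection.* We have $\sum_{i,j}H_{ji}^2=\mathrm{rank}(H)\le CD$. Let $\mathcal H$ be the event $\max_j\sum_i|H_{ji}|\le C$, which depends only on the features. If $\beta\le1$, then $H$ averages within cubes and $\mathcal H$ always holds.

If $\beta>1$, fix a cube. Let $z(x)$ list the monomials of degree less than $\beta$, in coordinates that rescale the cube to $[0,1]^p$. Put
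$$\hat\Sigma=\frac Nn\sum_{X_i\in\text{cube}}z(X_i)z(X_i)^\top .$$
By the density condition, the eigenvalues of $E\hat\Sigma$ lie in $[c,C]$. By Bernstein's inequality, an entry of $\hat\Sigma$ deviates from its mean by more than a fixed small constant with probability at most $2e^{-cn/N}$. Here $n/N\ge cn^{2s/(1+2s)}$.

So with probability at least $1-C/n$, every cube has $\|\hat\Sigma^{-1}\|\le C$ and contains at most $Cn/N$ points. Within a cube, $H_{ji}=(N/n)z(X_j)^\top\hat\Sigma^{-1}z(X_i)$, and entries between different cubes vanish. Hence $\mathcal H$ holds on this event.

Define the residual $e_j(a)=Q(X_j,a)-\sum_iH_{ji}Q(X_i,a)$. By Taylor's theorem, $Q(\cdot,a)$ is uniformly within $CD^{-s}$ of a piecewise polynomial that $H$ reproduces. Therefore, on $\mathcal H$,
$$\max_j\sup_a|e_j(a)|\le CD^{-s}.\tag{4}$$

*Part 2: variance.* Only indices with $F_j\ne U_j$ have $g_j\ne0$. For these, maximality gives $\hat\nu(U_j)\le4\kappa|U_j|$. Applied to the parent of $F_j$, it also gives $\hat\nu(F_j)\le8\kappa|F_j|$. Distinct intervals $F_j$ are disjoint, again by maximality. Hence
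$$\sum_j|g_j(a)|\le12\kappa n\quad\text{for all }a,\qquad \int|g_j|\le2 .$$
Given the features, the summands of $\hat\Delta$ indexed by $i$ are independent. By Cauchy–Schwarz, the conditional variance of $\hat\Delta$ is at most
$$\frac1{b_0n^2}\sum_i\int\Big(\sum_jH_{ji}g_j\Big)^2\le\frac{12\kappa}{b_0n}\sum_{i,j}H_{ji}^2\int|g_j|\le\frac{CD}n .$$

*Part 3: bias.* The conditional mean of $\hat\Delta$ equals
$$\frac1n\sum_j\{Q(X_j,T_j)-q_{U_j}(X_j)\}-\frac1n\sum_j\int g_je_j+\frac1n\sum_j\{q_{F_j}(X_j)-Q(X_j,T_j)\}.$$
The first term is an average of bounded independent variables with mean $V-V_{\mathcal U_m}$. Its expected error is at most $2/\sqrt n$.

Consider the second term. If $U_j$ is unmarked, then $e_j$ is constant on $U_j$, and $\int g_je_j=0$ because $\int g_j=0$. By (4), the expected absolute value of this term on $\mathcal H$ is at most $CD^{-s}\min(1,K/m)$.

A summand in the third term vanishes unless $F_j$ contains a change point. Fix a change point $\tau$ and a dyadic interval $F\ni\tau$. Put $N_F=n\hat\nu(F)$ and $u=4\kappa n|F|$. Then $N_F$ is binomial with mean at most $u/4$, so
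$$E\{N_F1(N_F>u)\}\le e^{-u}E(N_Fe^{N_F})\le\frac{eu}4e^{-u+(e-1)u/4}\le ue^{-u/2}.$$
As $F$ varies, $u$ runs through a geometric sequence with ratio two, so these bounds sum to at most an absolute constant. The expected number of indices $j$ with $\tau\in F_j$ is thus $O(1)$. The third term therefore has expected absolute value at most $CK/n$. ∎

### A.4 Proof of Lemma 4

The likelihood ratio of $Q$ against $0$ is $\mathcal L_Q=\prod_i\{1+Y_iQ(X_i,A_i)\}$. Under $Q=0$,
$$E_0(\mathcal L_Q\mathcal L_{Q'})=[1+E\{Q(X,A)Q'(X,A)\}]^n .$$
So the mixture $\bar\Pr$ has a likelihood ratio with second moment at most $\chi$. By Cauchy–Schwarz, every event $G$ satisfies
$$\bar\Pr(G)\le\sqrt{\chi\,{\Pr}_0(G)}.\tag{5}$$
Take $G=\{\hat V>v/2\}$. Markov's inequality gives $\Pr_0(G)\le2R_0/v$ and $\bar\Pr(G)\ge1-2R_1/v$, which proves the first claim. If both risks were below $v/(8\chi)$, that claim would give $1\le1/4+1/2$. ∎

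### A.5 Proof of Theorem 1

#### Part 1: upper bounds

Take $w\equiv1$. For $K=1$, the weighting estimator on $\{[0,1]\}$ is unbiased and has variance $O(1/n)$.

*Case $3\le K\le K_1$.* Put $\ell=\log(eK_1/K)$ and $\lambda=\sqrt{\ell/n}$. Let $D$ be the power of two in $[K^2,2K^2)$, so that $D\le2K_2$. Let $m$ be the smallest power of two that is at least $\max(D,D^{-s}/\lambda)$. Use $\hat V_B+\hat\Delta$, with $\mathcal G=\mathcal U_m$, $\mathcal B=\mathcal U_D$ and $M=m/D$.

We check the conditions of Lemma 2. Since $K_1^{2+2s}=\sqrt n$, we have $M\le2(K_1/K)^{2+2s}$, and so $\log M\le(2+2s)\ell$. Since $\ell\le K_1/K$, we have $D\lambda\le2K_1^2/\sqrt n\le2$, and so $1/m\ge\lambda/4$. Lemmas 2 and 3 now bound the risk by
$$C\{K\lambda+\sqrt{D/n}+KD^{-s}/m+K/n\}\le CK\lambda .$$

*Case $K_1<K\le K_3$.* Take $m=D$ and add $\hat\Delta$ to the weighting estimator on $\mathcal U_D$. By (F1) and Lemma 3, the risk is at most
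$$C\{\sqrt{D/n}+D^{-s}\min(1,K/D)+K/n\}.$$
If $K\le K_2$, obtain $D$ by rounding $(nK^2)^{1/(3+2s)}\le K_2$ up to a power of two. The first two terms are then $O\{r_n(K)\}$. So is the third, since $D^{1+s}\le Cn$ gives $K/n\le CKD^{-1-s}$.

If $K>K_2$, obtain $D$ by rounding $K_2$ up to a power of two. All three terms are then $O(n^{-s/(1+2s)})$, the last because $K\le K_3$.

*Case $K=2$.* Run Procedure A on half of the sample, and work on $\mathcal E$. By Lemma 1(a) and (d), $|\hat{\mathcal D}|\le\hat\omega(\mathcal D^*)\le C\log n$. Let $\Lambda$ be the set of endpoints of $\hat{\mathcal D}$, including $0$ and $1$. Put $\ell=\log\log n$ and $\lambda=\sqrt{\ell/n}$.

Starting from $[0,1]$, bisect a dyadic interval $U$ whenever
$$|U|>\lambda\qquad\text{and}\qquad\mathrm{dist}(U,\Lambda)<|U|\log n .$$
Let $\mathcal G$ be the resulting partition. Its cells are longer than $\lambda/2$. At each of $O(\log n)$ levels, at most $|\Lambda|(2\log n+3)$ intervals are bisected. So $|\mathcal G|\le C\log^3n$.

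Adjacent cells differ in length by a factor of at most two. To see this, suppose $U$ and $U'$ are adjacent and $|U'|\ge4|U|$. The parent of $U$ was bisected, so $|U'|>\lambda$ and
$$\mathrm{dist}(U',\Lambda)<2|U|\log n+2|U|\le|U'|\log n .$$
Then $U'$ would also have been bisected, a contradiction.

Run Procedure B on the other half, with one block and $M=|\mathcal G|$. By Lemma 2, applied conditionally on the first half, it estimates $V_{\mathcal G}$ with risk at most $C\lambda$. It remains to show that $|V_{\mathcal G}-V|\le C\lambda$.

This is trivial if there is no change point. Otherwise, let $\tau\in U\in\mathcal G$ be the change point, and let $\delta(x)$ be the jump of $Q(x,\cdot)$ at $\tau$. Put $U_+=U\cap[\tau,1]$. Then
$$V_{\mathcal G}-V=\frac{|U_+|}{|U|}E\{1_U(T)\delta(X)\}-E\{1_{U_+}(T)\delta(X)\}.\tag{6}$$
If $|U|\le\lambda$, (A1) bounds (6) by $C\lambda$.

If $|U|>\lambda$, then $\mathrm{dist}(\tau,\Lambda)\ge t:=|U|\log n$. So one interval of $\hat{\mathcal D}$ contains grid intervals $J_-$ and $J_+$ of length at least $t/2$, to the left and right of $\tau$. There is no other change point, so $\mu(S,J_+)-\mu(S,J_-)=E\{1_S(X)\delta(X)\}$. For every grid interval $J\subseteq U$, Lemma 1(b) with $S=S_J$ gives
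$$|E\{1_J(T)\delta(X)\}|\le C\Big\{\sqrt{\frac{\kappa|U|\log n}{nt}}+\frac{\log n}{nt}\Big\}\le\frac C{\sqrt n}.$$
The cell $U$ is a grid interval. The set $U_+$ differs from a possibly empty grid interval in $U$ by a set of $\nu$-measure at most $\kappa/n$. Hence (6) is $O(n^{-1/2})$.

#### Part 2: lower bounds

Let $X$ be uniform and $\pi=\pi^*$. Then $T$ is uniform, so (A1) holds for any change points. If $d=2^{jp}$, the sets $S_U$ for $U\in\mathcal U_d$ are, up to null sets, the dyadic cubes of side $2^{-j}$.

Fix an infinitely differentiable function $0\le f\le1$ with compact support in $(0,1)^p$ and integral $\bar f>0$. Let $f_U$ be $f$ rescaled to the cube $S_U$. Then $Ef_U(X)=\bar f/d$ and $Ef_U^2(X)\le1/d$. By scaling, there is $c_4\in(0,1]$ such that $\epsilon f_U$ satisfies the smoothness requirement in (A2) whenever $0\le\epsilon\le c_4d^{-s}$.

*Case $K=1$.* Apply Lemma 4 to the single function $Q\equiv n^{-1/2}$, for which $\chi=e^{b_1}$.

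*Case $K=2$.* Put $d_j=2^{jp}$, and consider all $j\ge2$ with $d_j^{1+s}\le n^{1/4}$. Their number $M$ is of order $\log n$. The intervals $U_j=[1/d_j,2/d_j)$ are disjoint. Take the uniform prior on
$$Q_j(x,a)=\gamma d_jf_{U_j}(x)1(a<2/d_j),\qquad\gamma^2=\frac{\log M}{2nb_1}.$$
These functions have two pieces, and $\gamma d_j\le c_4d_j^{-s}$ for large $n$. Each has value $v=\gamma\bar f$. They have disjoint supports, and $E\int Q_j^2\le2\gamma^2$. Thus $\chi\le1+e^{2nb_1\gamma^2}/M=2$, and Lemma 4 gives the bound.

This also proves the remark on confidence intervals. Suppose an interval has coverage at least $0.95-o(1)$ uniformly, and has length $O_p(n^{-1/2})$ at $Q=0$. The event that it contains $v$ has $\bar\Pr$-probability at least $0.95-o(1)$ and $\Pr_0$-probability at most $0.05+o(1)$. This contradicts (5).

*Case $K\ge3$.* Put $k=\lceil K/2\rceil-1$, so that $k\ge K/4$ and $2k+1\le K$. Let $d\ge K$ be a power of $2^p$. Form $k$ disjoint groups of $G$ cells of $\mathcal U_d$, where $G\ge d/(2k)$ is the integer part of $d/k$. Draw one cell uniformly and independently from each group, and set
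$$Q(x,a)=\epsilon\sum_{U\text{ drawn}}f_U(x)1_U(a),\qquad\epsilon=\min\Big\{c_4d^{-s},\ d\sqrt{\frac{\log(1+d/k^2)}{nb_1}}\Big\}.$$
The corresponding laws belong to $\mathcal P_K(\pi^*)$ and have value $k\epsilon\bar f/d$.

Two independent draws share $Z\sim\mathrm{Bin}(k,1/G)$ cells, and $E_X\int QQ'\le\epsilon^2Z/d^2$. Therefore
$$\chi\le E(1+d/k^2)^Z=\Big(1+\frac d{k^2G}\Big)^k\le e^2 .$$
Lemma 4 gives
$$R_n(K,\pi^*)\ge cK\min\Big\{d^{-1-s},\ \sqrt{\log(1+d/K^2)/n}\Big\}.\tag{7}$$
Rounding up to a power of $2^p$ extends (7) to every real $d\ge K$, with a smaller $c$. We choose $d$ according to the range of $K$.

- If $K\le K_1$, take $d=KK_1$ and put $t=K_1/K\ge1$. Then $d/K^2=t$ and $d^{-1-s}=t^{1+s}/\sqrt n$. The claim follows from $t^{2+2s}\ge\log(1+t)\ge\log(et)/2$.
- If $K_1<K\le K_2$, take $d=(nK^2)^{1/(3+2s)}$, which lies in $[K,K^2]$. Then $\log(1+d/K^2)\ge d/(2K^2)$ and $Kd^{-1-s}=\sqrt{d/n}=r_n(K)$.
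- If $K>K_2$, apply the previous case to the integer part of $K_2$ and use that $R_n(K,\pi^*)$ is nondecreasing in $K$.

For $\pi(x)=x_1$, the same argument applies with bumps that depend on $x_1$ only, which replaces $s$ by $\beta$. ∎

### A.6 Proof of Theorem 2

It suffices to treat one of the two folds. Condition on the training half and work on $\mathcal E$. Put $K=|\mathcal D_0|$.

*Part 1: the projection.* The difference $\psi_{\hat{\mathcal D}}-\psi_{\tilde{\mathcal D}}$ vanishes unless $T$ lies in an interval that was cut in Step 2. Both intervals containing $T$ then have length at least $h$. By (F1), the difference and its second moment are at most $C/h$.

Since $\log n/(nh)=h^2$, Bernstein's inequality gives
$$|\hat V_1-\hat V_2|\le|V_{\hat{\mathcal D}}-V_{\tilde{\mathcal D}}|+c_2h$$
with probability at least $1-2n^{-2}$, for $c_2$ large in terms of $b_0$. On this event, the projection moves $\hat V_1$ by at most $|V_{\hat{\mathcal D}}-V_{\tilde{\mathcal D}}|$.

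*Part 2: proof of (i).* Put $\lambda=\sqrt{\log n/n}$, and let $\mathcal D$ be $\hat{\mathcal D}$ or $\tilde{\mathcal D}$. An interval $I\in\mathcal D$ with no change point contributes nothing to $V_{\mathcal D}-V$. Split every other interval into parts by applying (F3) to $\mathcal U_{m_0}$. This gives at most $3K$ parts in total, and a part $J\subseteq I$ contributes
$$\mu(S_J,I)-E\{1_J(T)Q(X,T)\}.$$
If $|J|\le\lambda$, this is at most $2\nu(J)\le6\kappa\lambda$ in absolute value. If $|J|>\lambda$, then $J$ is unmarked and the contribution equals $\mu(S_J,I)-\mu(S_J,J)$. By Lemma 1(b), its absolute value is at most $C\rho(S_J,J)\le C\lambda$. Hence $|V_{\mathcal D}-V|\le CK\lambda$.

By Lemma 1(a) and (d),
$$E\{\omega(\hat{\mathcal D})1_{\mathcal E}\}\le C\log n\cdot E\hat\omega(\mathcal D^*)\le CK\log n .$$
So (F1) gives $E(|\hat V_1-V_{\hat{\mathcal D}}|1_{\mathcal E})\le C\sqrt K\lambda$. Together with Part 1, this proves (i).

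*Part 3: proof of (ii).* Constants may now depend on the distribution. Merge adjacent true intervals whose functions agree almost surely, and let $K$ count the remaining ones. This changes $\psi_{\mathcal D_0}$, so the expansion in (ii) refers to this minimal partition, as in Cai et al. (2021).

We first locate the change points by the usual multi-scale argument. The jump $\delta$ at a change point $\tau$ is not almost surely zero. Dyadic cubes determine finite signed measures, so $E\{1_S(X)\delta(X)\}\ne0$ for some dyadic cube $S$. This cube belongs to $\mathcal S$ for large $n$.

Let $t_n=c_5\log n/n$. Suppose no endpoint of $\hat{\mathcal D}$ is within $t_n$ of $\tau$. Apply Lemma 1(b) to grid intervals of length at least $t_n/2$ on the two sides of $\tau$, both within $t_n$ of $\tau$. This gives
$$|E\{1_S(X)\delta(X)\}|\le C(c_5^{-1/2}+c_5^{-1}),$$
which fails for large $c_5$. So each change point has an endpoint of $\hat{\mathcal D}$ within $t_n$.

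Keep one such endpoint for each change point, and call the resulting partition $\mathcal D'$. Merging intervals cannot increase $\sum_I\hat\nu(I)/|I|$. By (A1) and Lemma 1(a), this sum differs by $o(1)$ between $\mathcal D'$ and $\mathcal D^*$. Lemma 1(d) now yields $|\hat{\mathcal D}|\le K+o(1)$. Hence $\hat{\mathcal D}=\mathcal D'$ for large $n$.

We next bound the bias. Let $I$ be an interval of $\hat{\mathcal D}$ or $\tilde{\mathcal D}$ that contains a change point, so that $\nu(I)\le\kappa|I|$. Apart from points within $t_n$ of a change point, which form a subset of length at most $2t_n$, it lies in one true interval $I_0$. By (F2), $|q_I-q_{I_0}|\le4\bar bt_n/|I|$. Together with (A1), this bounds the contribution of $I$ by $Ct_n$. So both $V_{\hat{\mathcal D}}$ and $V_{\tilde{\mathcal D}}$ equal $V+O(t_n)$, and by Part 1 the projection has effect $O_p(t_n)$.

The intervals of $\hat{\mathcal D}$ have lengths bounded away from zero, so $\psi_{\hat{\mathcal D}}$ is bounded. This gives the $O_p(n^{-1/2})$ claim. It also gives
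$$\|\psi_{\hat{\mathcal D}}(\cdot;\hat Q)-\psi_{\hat{\mathcal D}}(\cdot;Q)\|_{L_2}\le C\|\hat Q-Q\|_{L_2}.$$
The difference $\psi_{\hat{\mathcal D}}(\cdot;Q)-\psi_{\mathcal D_0}(\cdot;Q)$ is bounded. It is $O(t_n)$ unless $T$ or $A$ is within $t_n$ of a change point, an event of probability $O(t_n)$. Thus, if $\hat Q$ is consistent, $\psi_{\hat{\mathcal D}}(\cdot;\hat Q)$ converges to $\psi_{\mathcal D_0}(\cdot;Q)$ in $L_2$, in probability. Chebyshev's inequality, applied conditionally on the training half, gives
$$\hat V_1-V_{\hat{\mathcal D}}=\frac2n\sum_{i\in\text{evaluation half}}\{\psi_{\mathcal D_0}(O_i;Q)-V\}+o_p(n^{-1/2}).$$
Averaging over the two folds proves (ii). ∎

### A.7 Proof of Theorem 3

*Part 1: upper bound.* Work on $\mathcal E$. Let $I$ be a grid interval with $|I|\le h/(1+L)$. Fix $a_I\in I$ and put $z_S=E\{1_S(X)Q(X,a_I)\}$. For grid intervals $J\subseteq I$,
$$|\mu(S,J)-z_S|\le L|I|P(S)\le\sqrt{\frac{P(S)\log n}{n|I|}}\le\rho(S,J),$$
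because $L^2|I|^3\le\log n/n$. So $I$ is accepted, by Lemma 1(c).

Comparison with a uniform dyadic partition now gives $\hat\omega(\hat{\mathcal D})\le C/h$. By Lemma 1(a),
$$\omega(\tilde{\mathcal D})\le\omega(\hat{\mathcal D})+2/h\le C\log n/h .$$
Hence $\hat V_2$ has conditional variance at most $Ch^2$. Its conditional bias is at most $3Lh$. The projected estimate is within $c_2h$ of $\hat V_2$, which proves the bound.

*Part 2: lower bound.* Apply Lemma 4 to the single function $Q(x,a)=L\{t-|a-\pi(x)|\}_+$ with $t=c_6h$. It satisfies Model 2 and has value $v=Lt$. For small $c_6$,
$$\chi\le\exp(nb_1L^2t^3)\le n^{\eta/2}.$$
Then $\chi R_0/v\to0$, so $R_1\ge v/4$ for large $n$. ∎
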